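\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Choosing between two projects with no overselling:\\ a short proof that cutoffs are optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal selects one of two projects on the advice of an informed agent who can understate, but not overstate, their profits. Goel and Hann-Caruthers showed that a cutoff mechanism is optimal for i.i.d.\ projects, by characterizing all truthful mechanisms and then examining four regions of profits. We prove directly, in two paragraphs, that every truthful mechanism is weakly dominated state by state by a cutoff mechanism, whose cutoff may be strict or infinite. The proof needs no characterization, and it uses incentive constraints only in states where the mechanism earns more than full delegation. Optimality follows for expected profit, when profits are integrable, and for the probability of choosing a most profitable project. When ties have probability zero and the conditional gain from delegating is continuous, some optimal cutoff is infinite or solves their indifference equation. Examples show that the statement for expected profit needs these qualifications.
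\end{abstract}

\section{Introduction}

Suppose a principal can undertake only one of two projects, and only her agent knows what each is worth to either of them. She can commit to a decision rule but cannot make payments. The agent must back his claims with evidence, so he can make a project look less profitable than it is, but never more.

One option is full delegation: let the agent take the project he likes. Another is a cutoff mechanism: delegate if the profit of project 1 clears a threshold, and impose project 2 otherwise. The main theorem of Goel and Hann-Caruthers \cite[Theorem 2]{GH} says that, for i.i.d.\ projects, a cutoff mechanism maximizes expected profit, and it gives an indifference equation for the cutoff. Their proof first identifies the truthful mechanisms with \emph{table mechanisms}, in which the agent picks from a menu that grows with the reported profits. It then takes one project to be on every menu, reads a cutoff from the menus along the diagonal, and compares the two mechanisms on the four quadrants that this cutoff determines.

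In this paper, we ask only where a mechanism earns more than full delegation. In such a state it overrules the agent, so it must give the same answer to every report he could have made. Place the cutoff just high enough to exclude every project that is profitably overruled. The resulting mechanism keeps all the profitable overrulings, and whenever it excludes the more profitable project, the original mechanism was forced to do so too. This argument replaces both the characterization and the four-region comparison.

We then derive the optimality theorems for both objectives in \cite{GH}: expected profit, for integrable profits, and the probability of choosing a best project. Atoms and ties are allowed, provided cutoffs may be strict or infinite. The equations in \cite{GH} tacitly assume that the cutoff is finite, that ties are negligible and that the gain from delegating is continuous in profit. We state these assumptions, and show by example that the equation for expected profit can fail without any one of them.

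\subsection{Related literature}

The model and the optimality results are due to Goel and Hann-Caruthers. Our comparisons and numbering refer to their arXiv text \cite{GH}, which contains the only earlier proof we know. We keep their plan of improving a mechanism before taking expectations, and their calculation of the gain from allowing project 1. What is new is the construction of the improving mechanism and its verification.

The model is one of partial verification in the sense of Green and Laffont \cite{GL}. That an agent who is refused must be refused after every message available to him is a basic feature of binary persuasion problems, as in Glazer and Rubinstein \cite{GR}. Gan and Li \cite{GaLi}, in a model where the agent conceals feasible options, improve mechanisms type by type using monotone closures. Our choice of cutoff is an elementary closure in the same spirit. Threshold rules also arise under other forms of verification, in Armstrong and Vickers \cite{AV} and in Ben-Porath, Dekel and Lipman \cite{BDL}. Our proofs invoke no result from any of these papers.

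Section 2 sets up the model and Section 3 gives the main argument. Sections 4 and 5 apply it to the two objectives. Section 6 compares the proofs and gives the examples, and Section 7 concludes.

\section{Model}

Project $i\in\{1,2\}$ yields profit $p_i$ to the principal and payoff $a_i$ to the agent. The two pairs $(p_i,a_i)$ are drawn independently from a distribution $F$ on a Borel set $X\subset\R^2$. The agent observes the state $\theta=(p,a)\in\Theta=X^2$ and sends a report from
\[
M(p,a)=\{(\pi,\alpha)\in\Theta:\ \pi_1\le p_1,\ \pi_2\le p_2\}.
\]
A mechanism is a measurable map $d:\Theta\to\{1,2\}$. We write $p_d$ for the profit $p_{d(p,a)}$.

\begin{definition}
A mechanism $d$ is \emph{truthful} if $a_{d(\theta)}\ge a_{d(\theta')}$ whenever $\theta=(p,a)\in\Theta$ and $\theta'\in M(\theta)$.
\end{definition}

The principal chooses a truthful mechanism to maximize either $\E[p_d]$ or $\PP[p_d=\max(p_1,p_2)]$. Exchanging the labels of the projects preserves truthfulness and both objectives.

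\section{Domination by cutoff mechanisms}

Let $b(\theta)$ be the agent's favorite project. If he is indifferent, it is the more profitable one, and if the profits are also equal, it is project 2. The mechanism $b$ is \emph{full delegation}. Its profit $p_b$ does not depend on the labels.

\begin{definition}
A \emph{half-line} is a set $H=\{t\in\R:t\ge c\}$ or $H=\{t\in\R:t>c\}$, where $c\in[-\infty,\infty]$. We call $c$ a \emph{weak} or \emph{strict} cutoff, respectively. The \emph{cutoff mechanism} $d_H$ chooses $b(\theta)$ if $p_1\in H$, and project 2 otherwise.
\end{definition}

Cutoff mechanisms are truthful: if $p_1\in H$ the agent gets his favorite project, and if $p_1\notin H$ every available report yields project 2.

\begin{theorem}\label{thm:dom}
Let $d$ be truthful. After possibly exchanging the labels of the projects, there is a half-line $H$ such that $p_d\le p_{d_H}$ in every state.
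\end{theorem}

\begin{proof}
Let $G$ be the set of states where $p_d>p_b$. At $\theta\in G$ the agent strictly prefers $b(\theta)$ to $d(\theta)$, since $b$ breaks ties in the principal's favor. By truthfulness no report in $M(\theta)$ yields $b(\theta)$, so $d$ is constant on $M(\theta)$. Any two states have a report in common, namely two copies of the least profitable of their four projects. The constant is therefore the same for all $\theta\in G$, and we label it 2. Thus
\begin{equation}\label{eq:key}
(p',a')\in G\quad\Longrightarrow\quad p_1'<p_2'\ \text{ and }\ d=2\text{ on }M(p',a').
\end{equation}

Let $H=\{t\in\R:\ t>p_1'\text{ for all }(p',a')\in G\}$, and take any state $(p,a)$. If $p_1\in H$, the state is not in $G$, so $p_d\le p_b=p_{d_H}$. If $p_1\notin H$, then $d_H=2$ and $p_1\le p_1'$ for some $(p',a')\in G$. For $d$ to earn more, we would need $d=1$ and $p_2<p_1$. But then $p_2<p_1\le p_1'<p_2'$, so $(p,a)\in M(p',a')$, and \eqref{eq:key} gives $d=2$.
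\end{proof}

\section{Maximizing expected profit}

It remains to choose the half-line. Let $\mu$ be the law of $p_1$, and let $I$ be the smallest closed interval with $\mu(I)=1$. Its endpoints $\ell\le r$ may be infinite. For integrable profits, the conditional gain from delegating is
\[
g(t)=\E[p_b-p_2\mid p_1=t].
\]
When $g$ has a version that is continuous on $I$, we use that version. If $\PP[a_1=a_2]=0$, then $p_b-p_2=(p_1-p_2)\I_{a_1>a_2}$ almost surely. The equation $g(c)=0$ then reads
\begin{equation}\label{eq:GH}
\E\big[(p_1-p_2)\,\PP[a_1>a_2\mid p_1,p_2]\ \big|\ p_1=c\big]=0,
\end{equation}
which is the equation of \cite[Theorem 2]{GH}.

\begin{theorem}\label{thm:profit}
Suppose $\E|p_1|<\infty$.
\begin{enumerate}[label=(\roman*)]
\item Some cutoff mechanism maximizes expected profit among all truthful mechanisms.
\item If $g$ is continuous on $I$, there is an optimal weak cutoff that is either a zero of $g$ in $I$ or an infinite endpoint of $I$. If moreover the support of $\mu$ is all of $I$, every optimal cutoff in $I$ is a zero of $g$.
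\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:dom}, it suffices to maximize
\begin{equation}\label{eq:value}
\E[p_{d_H}]=\E[p_2]+\int_H g\,d\mu
\end{equation}
over half-lines. Half-lines are totally ordered by inclusion, so a maximizing sequence has a monotone subsequence. Its union or intersection is a half-line, and is optimal by dominated convergence.

(ii) Since $p_b-p_2$ is either $0$ or $p_1-p_2$, we have $t-r\le g(t)\le t-\ell$ for $\mu$-almost every $t$. Finite endpoints of $I$ lie in the support of $\mu$, so continuity gives
\begin{equation}\label{eq:ends}
g(\ell)\le0\ \text{ if $\ell$ is finite},\qquad g(r)\ge0\ \text{ if $r$ is finite}.
\end{equation}
Take an optimal half-line $H$, with cutoff $c$. Only $H\cap I$ matters, so we may assume $\ell\le c\le r$, and we are done if $c$ is infinite. If $g(c)<0$, raise the cutoff to the next zero of $g$. If there is none, then $r=\infty$ by \eqref{eq:ends}, and we raise it to $\infty$. If $g(c)>0$, likewise lower it to the previous zero, or to $\ell=-\infty$. Either move weakly increases \eqref{eq:value}, and does so strictly if $\mu$ has support $I$. Finally, at a zero of $g$ the weak and strict cutoffs have the same value.
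\end{proof}

By \eqref{eq:value}, a zero $c$ of $g$ is optimal whenever $g\le0$ below $c$ and $g\ge0$ above it. This gives \cite[Corollary 3]{GH}.

\begin{corollary}
If $p_1$ is integrable, and $a_1$ is atomless and independent of $p_1$, then the cutoff $\E[p_1]$ is optimal.
\end{corollary}

\begin{proof}
Here $g(t)=(t-\E[p_1])/2$.
\end{proof}

\section{Maximizing the probability of a best project}

For the second objective, the conditional gain from delegating is
\[
h(t)=\E[\sgn(p_b-p_2)\mid p_1=t],\qquad\text{where }\sgn(0)=0.
\]
If $\PP[a_1=a_2]=\PP[p_1=p_2]=0$, the equation $h(c)=0$ reads
\[
\E\big[(\I_{p_1\ge p_2}-\I_{p_2>p_1})\,\I_{a_1\ge a_2}\ \big|\ p_1=c\big]=0.
\]
When $\PP[a_1\ge a_2\mid p_1=c]>0$, this says that $\PP[p_1\ge p_2\mid p_1=c,\ a_1\ge a_2]=1/2$. These are the equations of \cite[Theorem 6]{GH}.

\begin{theorem}
For every $F$, some cutoff mechanism maximizes $\PP[p_d=\max(p_1,p_2)]$ among all truthful mechanisms. Part (ii) of Theorem \ref{thm:profit} holds for this objective with $h$ in place of $g$.
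\end{theorem}

\begin{proof}
For every mechanism $d$,
\[
\PP[p_d=\max(p_1,p_2)]=\PP[p_2\ge p_1]+\E[\sgn(p_d-p_2)].
\]
Since $\sgn$ is nondecreasing, Theorem \ref{thm:dom} reduces the problem to maximizing $\int_H h\,d\mu$. The proof of Theorem \ref{thm:profit} applies once we check \eqref{eq:ends} for $h$. We have $h(t)\le\PP[p_2<t]$ for $\mu$-almost every $t$. For finite $\ell$ this gives $h(\ell)\le0$: take $t=\ell$ if $\ell$ is an atom, and let $t\downarrow\ell$ otherwise. In the same way, $h(t)\ge-\PP[p_2>t]$ gives $h(r)\ge0$ for finite $r$.
\end{proof}

We also recover \cite[Corollary 7]{GH}.

\begin{corollary}
If $a_1$ is atomless and independent of $p_1$, then for any median $m$ of $p_1$, the weak or the strict cutoff at $m$ is optimal.
\end{corollary}

\begin{proof}
Here $h(t)=(\PP[p_2<t]-\PP[p_2>t])/2$, which is nonpositive for $t<m$ and nonnegative for $t>m$.
\end{proof}

\section{Remarks}

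\begin{enumerate}[leftmargin=*]
\item \textbf{Comparison of the two proofs.} The proof of Theorem \ref{thm:dom} takes the place of four steps in \cite{GH}: the characterization, the normalization of a default project, the diagonal construction and the four cases. It invokes truthfulness once, and only at states in $G$. It therefore applies even to mechanisms that violate incentive constraints elsewhere, which have no table representation. It also covers ties and profits equal to the cutoff with no additional cases.

The two constructions can give different mechanisms. Let $X=\{(t,t):t\in\R\}$, and let $d$ always choose project 2. The diagonal construction returns $d$ itself. Here $G$ is empty, so ours returns full delegation.

\item \textbf{The qualifications in Theorem \ref{thm:profit} are needed.} Each example below follows from \eqref{eq:value}.
\begin{itemize}
\item \emph{Strict cutoffs and continuity.} With probability $1/2$ let $(p_i,a_i)=(0,2)$, and otherwise let $p_i=a_i$ be uniform on $(0,1]$. Then $g(0)=-1/4$ and $g(t)=t^2/4$ on $(0,1]$. The only optimal half-line is $(0,\infty)$, and its cutoff does not solve \eqref{eq:GH}.
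\item \emph{Infinite cutoffs.} If $p_i=a_i$ is standard normal, then $g(t)=\E[(t-p_2)^+]>0$ for all $t$. The only optimal cutoff is $-\infty$.
\item \emph{Ties.} Let $p_i$ be uniform on $[0,1]$ and let $a_i$ be an independent fair coin. Then $g(t)=(t^2+t-\tfrac12)/4$, and the optimal cutoff is its zero $(\sqrt3-1)/2$. Equation \eqref{eq:GH} would give $1/2$.
\item \emph{A zero need not be optimal.} Let $p_i$ be uniform on $[0,1]$ and $a_i=\min(p_i,1-p_i)$. Then $g(t)=(2t-1)\min(t,1-t)$ vanishes at $0$, $1/2$ and $1$, but only $1/2$ is optimal.
\end{itemize}

\item \textbf{Table mechanisms.} Although we do not use the characterization \cite[Theorem 1]{GH}, we record its authors' argument, which works for any number of projects. If $d$ is truthful, the menu $f(p)=d(M(p,a))$ is nonempty, independent of $a$ and increasing in $p$, and $d(p,a)$ maximizes $a_i$ over it. Conversely, suppose $d$ picks a favorite of the agent from an increasing menu $f$. Any available report $(\pi,\alpha)$ yields a project in $f(\pi)\subset f(p)$, so $d$ is truthful.
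\end{enumerate}

\section{Conclusion}

With two projects and no overselling, a principal who overrules the agent in one state must make the same choice in every state with lower profits. Applying this fact only where overruling pays produces a dominating cutoff mechanism, and leaves a one-dimensional problem under either objective. The argument relies on there being two projects, so that refusing one determines the choice. It does not address the conjecture in \cite{GH} that cutoffs remain optimal with three or more.

\end{document}
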